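\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Hp}{\mathscr H}
\newcommand{\He}{\widehat{\mathscr H}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Bilinear Contrastive Scaling Law\\ via Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws relate the risk of a trained model to its size, its data and its training time. For sketched bilinear contrastive learning, Chen, Zhou and Zhou (2026) gave matching upper and lower rates for the approximation error, bias and variance of gradient descent (GD). Their proof expands the empirical dynamics around the population dynamics. We prove the theorem without such an expansion. The bias and the variance are controlled by two functions of the Hessian that are built from sums and inverses. Since inversion reverses the positive semidefinite order, a constant-factor comparison of the empirical and population Hessians passes directly to both functions. The shorter proof also gives more. For sample size $N$, sketch dimension $M$ and optimization horizon $R$, it needs only $N\gtrsim M$ in place of $N\gtrsim RM$. This removes the covariance-limited regime from the compute-allocation rule.
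\end{abstract}

\section{Introduction}

Contrastive learning trains a score to separate matched pairs of views from unmatched ones, and it underlies much of multimodal pretraining \citep{oord,radford}. A training budget must be divided among model size, data and optimization steps, and scaling laws are the usual guide \citep{kaplan,hoffmann}. Such laws have been proved for sketched linear regression \citep{lin24,lin25}. \citet{czz} extended them to a bilinear contrastive model, in which the variance counts pairs of spectral directions.

The difficulty in this model is that the empirical Hessian does not commute with the population Hessian, and it depends on the noise that it filters. \citet{czz} treat it as a perturbation. They use telescoping expansions to compare the two variance filters and to track how the leading part of the target leaks into its tail. These steps ask for empirical covariances with relative error of order $R^{-1/2}$, which is the origin of their condition $R\lesssim N/M$. The whole argument runs through sixteen lemmas and three intermediate theorems. We know of no other proof.

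The theorem only concerns the size of two quadratic forms, up to constants. We therefore compare the quadratic forms and never compare the trajectories. This gives three things.
\begin{itemize}
\item \textbf{One comparison for four bounds.}
The upper and lower bounds on both bias and variance come from Lemma~\ref{lem:compare}, whose proof inverts a matrix inequality twice. The other ingredients are a fourth-moment estimate, a harmonic sum, and the standard bound on the singular values of a Gaussian matrix.

\item \textbf{A weaker sample-size condition.}
The empirical covariances need only be correct within a factor of four. For this $N\ge16M$ suffices, whatever the horizon.

\item \textbf{A single allocation rule.}
The variance-balanced allocation of \citet{czz} becomes valid for every source exponent in the theorem.
\end{itemize}

\paragraph{Notation.}
Constants, including those hidden in $\lesssim$, $\asymp$, $\mathcal O$ and $\Theta$, depend only on the exponents and constants in the hypotheses. We write $\langle A,B\rangle=\tr(A^\top B)$, use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and use $\preceq$ for the positive semidefinite order. Functions of symmetric operators are defined spectrally.

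\section{Preliminary}

The model and assumptions are those of \citet{czz}.

\subsection{Problem Setup}

\paragraph{Paired views and risk.}
Let $z\sim\mathcal N(0,\Lambda_z)$ and $\epsilon_x,\epsilon_y\sim\mathcal N(0,\Lambda_\epsilon)$ be independent, in dimension $D\le\infty$. The views are $x=z+\epsilon_x$ and $y=z+\epsilon_y$. With $H=\Lambda_z+\Lambda_\epsilon$, the contrastive risk of the score $x^\top Wy$ and the irreducible risk are
\[
\mathcal R(W)=-\langle W,\Lambda_z\rangle+\tfrac12\tr(W^\top HWH),
\qquad R_{\mathrm{irr}}=\inf_W\mathcal R(W).
\]
The learner sees $\widetilde x=Sx$ and $\widetilde y=Sy$ for a fixed $S\in\mathbb R^{M\times D}$ of rank $M$. Put $\Sigma=SHS^\top$ and $C_M=S\Lambda_zS^\top$. The sketched risk and its minimizer are
\[
R_M(A)=\mathcal R(S^\top AS)=-\langle A,C_M\rangle+\tfrac12\|A\|_{\Hp}^2,
\qquad A^\star=\Sigma^{-1}C_M\Sigma^{-1},
\]
where $\Hp B=\Sigma B\Sigma$ is the population Hessian and $\|B\|_{\Hp}^2=\langle B,\Hp B\rangle$.

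\paragraph{Empirical gradient descent.}
Given $N$ independent pairs, let $\widehat\Sigma_x$, $\widehat\Sigma_y$ and $\widehat C$ be the sample averages of $\widetilde x\widetilde x^\top$, $\widetilde y\widetilde y^\top$ and $\widetilde x\widetilde y^\top$. The empirical Hessian is $\He B=\widehat\Sigma_xB\widehat\Sigma_y$. Both Hessians are symmetric positive semidefinite operators on $\mathbb R^{M\times M}$. Starting from $A_0=0$, GD takes $L\ge2$ steps
\[
A_t=A_{t-1}-\gamma_t(\He A_{t-1}-\widehat C),
\qquad \gamma_t=\gamma\,2^{-\lfloor t/L_{\mathrm{eff}}\rfloor},
\qquad L_{\mathrm{eff}}=\lfloor L/\log L\rfloor .
\]

\subsection{Assumptions}

\begin{assumption}[Power-law spectra]\label{ass:spectra}
In a common orthonormal basis $\{u_i\}$, the operators $\Lambda_z$ and $\Lambda_\epsilon$ are diagonal, with entries $\lambda_{z,i}\in[c_0i^{-a},c_1i^{-a}]$ and $\lambda_{\epsilon,i}\in[c_0i^{-b},c_1i^{-b}]$. Here $c_0>0$, $b>1$, $\delta:=a-b>\frac12$ and $2M\le D\le\infty$.
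\end{assumption}

A lower bound on $D$ is implicit in \citet{czz}, who sum an infinite spectral tail. Their approximation rate would fail for $D=M+1$. The ratios $\kappa_i=\lambda_{z,i}/(\lambda_{z,i}+\lambda_{\epsilon,i})$ satisfy
\begin{equation}\label{eq:kappa}
\kappa_i\asymp i^{-\delta},\qquad 1-\kappa_i\ge c_0/(c_0+c_1).
\end{equation}

\begin{assumption}[Stepsize and horizon]\label{ass:step}
The stepsize is deterministic, with $0<\gamma\le c_\gamma$ for a small enough constant $c_\gamma$. The horizon $R:=L_{\mathrm{eff}}\gamma$ is at least $1$.
\end{assumption}

\begin{assumption}[Aligned sketch]\label{ass:sketch}
We have $Su_i=0$ for $i>M$. In some orthonormal basis of $\mathbb R^M$, $\Sigma=\operatorname{diag}(\mu_i)$ and $C_M=\operatorname{diag}(\kappa_i\mu_i)$, with $c_\mu i^{-b}\le\mu_i\le C_\mu i^{-b}$.
\end{assumption}

We work in this basis, so that $A^\star=\operatorname{diag}(\kappa_i/\mu_i)$. The value $c_\gamma=1/(32C_\mu^2)$ is small enough.

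\section{Main Results}

\subsection{The Scaling Law}

Define the empirical residual $\widehat E=\widehat C-\He A^\star$ and the polynomials
\[
\psi(s)=\prod_{t=1}^L(1-\gamma_ts),
\qquad
g(s)=\sum_{t=1}^L\gamma_t\prod_{k=t+1}^L(1-\gamma_ks)=\frac{1-\psi(s)}{s}.
\]

\begin{proposition}[Risk decomposition]\label{prop:decomp}
For every sample, $R_M(A_L)=R_{\mathrm{irr}}+\operatorname{Approx}+\mathsf B+\mathsf V+\mathsf X$, where
\[
\operatorname{Approx}=R_M(A^\star)-R_{\mathrm{irr}},\quad
\mathsf B=\tfrac12\|\psi(\He)A^\star\|_{\Hp}^2,\quad
\mathsf V=\tfrac12\|g(\He)\widehat E\|_{\Hp}^2,\quad
|\mathsf X|\le2\sqrt{\mathsf B\mathsf V}.
\]
\end{proposition}

These are the bias, variance and cross terms of \citet{czz}. We estimate them on the covariance event
\[
\cE=\bigl\{\tfrac14\Sigma\preceq\widehat\Sigma_x\preceq4\Sigma
\ \text{ and }\ \tfrac14\Sigma\preceq\widehat\Sigma_y\preceq4\Sigma\bigr\}.
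\]

\begin{theorem}[Scaling law for empirical GD]\label{thm:main}
Let Assumptions~\ref{ass:spectra}--\ref{ass:sketch} hold with $\frac12<\delta<b+\frac12$. There is a constant $N_0$ such that, if
\[
N\ge\max\{16M,N_0\}\qquad\text{and}\qquad R\lesssim M^{2b},
\]
then $\Prob(\cE^c)\le4e^{-N/32}\le4e^{-M/2}$ and
\begin{align*}
\E[R_M(A_L)\mid\cE]
=R_{\mathrm{irr}}
&+\underbrace{\Theta\bigl(M^{1-2\delta}\bigr)}_{\operatorname{Approx}}
+\underbrace{\Theta\Bigl(R^{\frac{1-2\delta}{2b}}\Bigr)}_{\E[\mathsf B\mid\cE]}
+\underbrace{\Theta\Bigl(\frac{D_\times(R,M)}{N}\Bigr)}_{\E[\mathsf V\mid\cE]}\\
&+\underbrace{\mathcal O\Bigl(R^{\frac{1-2\delta}{4b}}\sqrt{D_\times(R,M)/N}\Bigr)}_{\E[\mathsf X\mid\cE]},
\end{align*}
where, with $T=R^{1/b}$,
\[
D_\times(R,M)=
\begin{cases}
T\log(eR),&1\le T\le M,\\
T\bigl(1+\log(M^2/T)\bigr),&M<T<M^2,\\
M^2,&T\ge M^2.
\end{cases}
\]
\end{theorem}

\paragraph{Interpretation of the statement.}
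Theorem~\ref{thm:main} contains Theorem~1 of \citet{czz}. Their concentration lemma uses the hypothesis $R\lesssim N/M$ in the form $N\ge CRM$ with $C$ large, and this implies $N\ge16M$. Their variance lower bound also takes $N$ sufficiently large.

Their theorem describes an expectation over the sample that holds with high probability. Since the sketch is fixed, we read this as their proof does: the risk is averaged on a covariance event. Our proof applies to their smaller event as well (Remark~\ref{rem:event}). Appendix~\ref{app:readings} treats two other possible readings, an arbitrary constant in $R\lesssim N/M$ and an unconditional expectation. It is not needed for Theorem~\ref{thm:main}.

\paragraph{Proof sketch.}
On $\cE$ the operators $\He$ and $\Hp$ agree up to a constant factor in the order $\preceq$. This relation survives addition and inversion. It therefore passes to the functions
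\begin{equation}\label{eq:fh}
f_r(s)=\min\Bigl\{s,\frac1r\Bigr\}\asymp\Bigl(\frac1s+r\Bigr)^{-1},
\qquad
h_r(s)=\min\Bigl\{r^2s,\frac1s\Bigr\}\asymp\Bigl(\frac1{r^2s}+s\Bigr)^{-1},
\end{equation}
uniformly in $r>0$.

The variance filter $sg(s)^2$ is of order $h_R(s)$. Hence $\mathsf V\asymp\langle\widehat E,h_R(\Hp)\widehat E\rangle$ for each sample in $\cE$, and the dependence between $\He$ and $\widehat E$ plays no role. What is left is a weighted sum of the squared entries of $\widehat E$.

The bias filter $s\psi(s)^2$ is at most $f_R(s)$. It is also at least $e^{-8\tau}$ times $f_R(s)-\tau^{-1}f_{R/\tau}(s)$, for any $\tau\ge1$. On the target $A^\star$, the subtracted term is small when $\tau$ is a large constant, so the two bounds match.

\subsection{Compute Budget Allocation}

\begin{proposition}[One allocation for all source exponents]\label{prop:compute}
In the setting of Theorem~\ref{thm:main}, let $\gamma\asymp1$, $q=2\delta-1\in(0,2b)$ and $\mathcal C=LNM^2$. If $M$ is large, $R\asymp M^{2b}$ and $N\asymp M^{q+2}$, then
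\[
\E[R_M(A_L)\mid\cE]-R_{\mathrm{irr}}\asymp(\mathcal C/\log\mathcal C)^{-\frac{q}{2b+4+q}}.
\]
\end{proposition}

\citet{czz} obtain this exponent for $q\ge2b-1$. For $q<2b-1$, their constraint $N\gtrsim RM$ leads to the smaller exponent $q/(4b+3)$. Proposition~\ref{prop:compute} shows that GD does not need those extra samples.

\section{Inspirations and Limitations}

From \citet{czz} we keep the risk decomposition, the approximation calculation, the passage between empirical and population norms, the splitting of the residual into linear and quadratic parts, and the product effective dimension. All of these are proved again below. Our contribution is the argument that replaces their perturbation analysis, together with a single estimate for both sides of the noise bound.

The tools are classical. Lemma~\ref{lem:compare} is an instance of the monotonicity of the parallel sum $(P^{-1}+Q^{-1})^{-1}$ \citep{anderson}. Replacing an empirical covariance by its population version is standard for upper bounds \citep{caponnetto,lin25}, as is the scalar comparison of early stopping with ridge regression \citep{ali}. The quantity $\Phi$ in Appendix~\ref{app:bias} is equivalent to a squared $K$-functional. Its link to the mass of the target at small eigenvalues is the idea behind converse theorems for regularization \citep{andreev,hohage}. \citet{softmax} use the corresponding ridge and low-frequency energies of a population covariance to bound the bias in sketched softmax regression.

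In ordinary regression, finer two-sided bounds for GD have been obtained by analytic functional calculus \citep{li} and by leave-one-out arguments with Schur multipliers \citep{kim}. Those results concern a single sample covariance and conditionally centered noise, so they do not cover the present model.

Our method has two limitations.
\begin{itemize}
\item \textbf{Orders only.} It does not identify leading constants.
\item \textbf{Range of the source exponent.} The bias bounds use $\delta<b+\frac12$, as the original theorem does.
\end{itemize}

\section{Conclusion}

The contrastive scaling law follows from a constant-factor comparison of two Hessians, once the GD filters are bounded by sums and inverses. The covariance accuracy that is required does not depend on training time, and one allocation rule serves the whole range of the theorem. It would be interesting to find a similar argument for mini-batch training, where the iterate is no longer a polynomial in one Hessian.

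\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Appendix~\ref{app:prelim} records three basic facts and assembles the main results. Appendices~\ref{app:approx}--\ref{app:var} estimate the approximation error, the bias and the variance, using the lemmas of Appendix~\ref{app:aux}. Appendix~\ref{app:readings} covers other readings of the original statement.

\section{Preliminary}\label{app:prelim}

\subsection{The covariance event and the scalar filter}

For $N\ge M$ and $t\ge0$, all singular values of an $N\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{ds}. Let $N\ge16M$, and apply this with $t=\sqrt N/4$ to the samples of $\Sigma^{-1/2}\widetilde x$ and of $\Sigma^{-1/2}\widetilde y$. The singular values then lie in $[\frac12\sqrt N,\frac32\sqrt N]$, so
\begin{equation}\label{eq:prob}
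\Prob(\cE^c)\le4e^{-N/32}.
\end{equation}

The Hessians are the Kronecker products $\Sigma\otimes\Sigma$ and $\widehat\Sigma_x\otimes\widehat\Sigma_y$. A Kronecker product of positive semidefinite matrices is monotone in each factor. Thus, on $\cE$,
\begin{equation}\label{eq:hess}
\tfrac1{16}\Hp\preceq\He\preceq16\Hp .
\end{equation}

The first $L_{\mathrm{eff}}$ stepsizes are at least $\gamma/2$, and each value $\gamma2^{-\ell}$ is used at most $L_{\mathrm{eff}}$ times. Hence $R/2\le\sum_t\gamma_t\le2R$. Since $e^{-2u}\le1-u\le e^{-u}$ on $[0,\frac12]$ and $\gamma\le1/(32C_\mu^2)$,
\begin{equation}\label{eq:filter}
e^{-4Rs}\le\psi(s)\le e^{-Rs/2}\qquad\text{for }0\le s\le16C_\mu^2 .
\end{equation}
On $\cE$ this interval contains the spectrum of $\He$, by \eqref{eq:hess}.

\subsection{Proof of Proposition~\ref{prop:decomp}}

The recursion reads $A_t-A^\star=(I-\gamma_t\He)(A_{t-1}-A^\star)+\gamma_t\widehat E$. Therefore
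\[
A_L-A^\star=-\psi(\He)A^\star+g(\He)\widehat E .
\]
Insert this in $R_M(A_L)-R_M(A^\star)=\frac12\|A_L-A^\star\|_{\Hp}^2$ and expand. The mixed term is $\mathsf X=-\langle\psi(\He)A^\star,\Hp g(\He)\widehat E\rangle$, and Cauchy--Schwarz bounds it. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The probability bound is \eqref{eq:prob}. Average Proposition~\ref{prop:decomp} over $\cE$. The three $\Theta$-terms are \eqref{eq:approx}, \eqref{eq:bias} and \eqref{eq:var} below. The cross term follows from $|\E[\mathsf X\mid\cE]|\le2(\E[\mathsf B\mid\cE]\,\E[\mathsf V\mid\cE])^{1/2}$. \qed

\begin{remark}\label{rem:event}
The proof is unchanged if $\cE$ is replaced by a subevent whose failure probability is at most the constant $p_0$ of Lemma~\ref{lem:noise}. Under their sample-size condition, the covariance event of \citet{czz} is such a subevent. Also, the schedule enters only through $\gamma_t\le c_\gamma$ and $\sum_t\gamma_t\asymp R$. In particular, a horizon with $1\lesssim R<1$ gives the same rates as $R=1$.
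\end{remark}

\subsection{Proof of Proposition~\ref{prop:compute}}

Theorem~\ref{thm:main} applies for large $M$. Here $D_\times(R,M)\asymp M^2$, so its four error terms are $\mathcal O(M^{-q})$. Conversely, $R_M(A_L)-R_{\mathrm{irr}}\ge\operatorname{Approx}\asymp M^{-q}$. Finally, $L\asymp R\log R$ gives $\mathcal C\asymp M^{2b+4+q}\log M$. \qed

\section{Approximation Error}\label{app:approx}

The sketched risk separates over entries:
\[
R_M(A)=\tfrac12\sum_{i,j}\mu_i\mu_jA_{ij}^2-\sum_i\kappa_i\mu_iA_{ii}.
\]
Its minimum is $-\frac12\sum_{i\le M}\kappa_i^2$. In the basis $\{u_i\}$, the full risk has the same form with $\lambda_{z,i}+\lambda_{\epsilon,i}$ in place of $\mu_i$, so $R_{\mathrm{irr}}=-\frac12\sum_{i\le D}\kappa_i^2$. By \eqref{eq:kappa}, $2\delta>1$ and $D\ge2M$,
\begin{equation}\label{eq:approx}
\operatorname{Approx}=\tfrac12\sum_{M<i\le D}\kappa_i^2\asymp M^{1-2\delta}.
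\end{equation}

\section{Bias of GD}\label{app:bias}

Put $\theta=(2\delta-1)/(2b)$, so that $0<\theta<1$. We show that, for every sample in $\cE$,
\begin{equation}\label{eq:bias}
\mathsf B\asymp R^{-\theta}.
\end{equation}

Let $\Phi(r)=\langle A^\star,f_r(\He)A^\star\rangle$. By \eqref{eq:hess} and Lemma~\ref{lem:compare}, uniformly in $r>0$,
\[
\Phi(r)\asymp\langle A^\star,f_r(\Hp)A^\star\rangle
=\sum_{i\le M}\frac{\kappa_i^2}{\mu_i^2}\min\Bigl\{\mu_i^2,\frac1r\Bigr\}
\asymp\sum_{i\le M}i^{-2\delta}\min\Bigl\{1,\frac{i^{2b}}r\Bigr\}.
\]
For $r<1$ the last sum is $\mathcal O(1)$. For $r\ge1$, split it at $k=r^{1/(2b)}$. Since $2b-2\delta>-1$ and $2\delta>1$, it is $\mathcal O(r^{-1}k^{2b-2\delta+1}+k^{1-2\delta})=\mathcal O(r^{-\theta})$. For $r=R$ we have $\min\{M,k\}\asymp k$, because $R\lesssim M^{2b}$. The terms with $i\le\min\{M,k\}$ then already sum to order $R^{-\theta}$. So there are constants $c,C>0$ with
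\begin{equation}\label{eq:Phi}
\Phi(r)\le Cr^{-\theta}\ \text{ for all }r>0,\qquad \Phi(R)\ge cR^{-\theta}.
\end{equation}

For every $\tau\ge1$ and every eigenvalue $s$ of $\He$, \eqref{eq:filter} gives
\[
e^{-8\tau}\bigl[f_R(s)-\tau^{-1}f_{R/\tau}(s)\bigr]\le s\psi(s)^2\le f_R(s).
\]
The right inequality holds because $se^{-Rs}\le\min\{s,1/R\}$. For the left one, the bracket vanishes if $s\ge\tau/R$. Otherwise the bracket is at most $s$, and $\psi(s)^2\ge e^{-8\tau}$.

By \eqref{eq:hess}, $\mathsf B\asymp\langle A^\star,\He\psi(\He)^2A^\star\rangle$. Applying the scalar inequalities to $\He$ and using \eqref{eq:Phi}, we get $\mathsf B\lesssim\Phi(R)\lesssim R^{-\theta}$ and
\[
\mathsf B\gtrsim e^{-8\tau}\bigl[\Phi(R)-\tau^{-1}\Phi(R/\tau)\bigr]
\ge e^{-8\tau}\bigl(c-C\tau^{\theta-1}\bigr)R^{-\theta}.
\]
Since $\theta<1$, a large constant $\tau$ makes $C\tau^{\theta-1}\le c/2$. This proves \eqref{eq:bias}. \qed

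\section{Variance of GD}\label{app:var}

By \eqref{eq:filter}, $1-\psi(s)\asymp\min\{1,Rs\}$, and so $sg(s)^2\asymp h_R(s)$ for $0<s\le16C_\mu^2$. Let $Z=\Sigma^{-1/2}\widehat E\Sigma^{-1/2}$. We use \eqref{eq:hess}, then this scalar estimate, then Lemma~\ref{lem:compare}. For every sample in $\cE$,
\begin{align*}
\mathsf V
\asymp\langle\widehat E,\He g(\He)^2\widehat E\rangle
\asymp\langle\widehat E,h_R(\He)\widehat E\rangle
&\asymp\langle\widehat E,h_R(\Hp)\widehat E\rangle\\
&=\sum_{i,j\le M}\min\{1,(R\mu_i\mu_j)^2\}\,Z_{ij}^2 .
\end{align*}
If $N_0$ is large, \eqref{eq:prob} allows us to apply Lemma~\ref{lem:noise} to $\cE$. It gives $\E[Z_{ij}^2\mid\cE]\asymp1/N$. Lemma~\ref{lem:count} sums the weights, and we obtain
\begin{equation}\label{eq:var}
\E[\mathsf V\mid\cE]\asymp D_\times(R,M)/N .
\end{equation}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Comparison by inversion]\label{lem:compare}
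Let $P,Q$ be positive definite, with $\alpha^{-1}Q\preceq P\preceq\alpha Q$ for some $\alpha\ge1$. Let $\phi$ be either of the functions $f_r,h_r$ in \eqref{eq:fh}, with any $r>0$. Then
\[
(2\alpha)^{-1}\phi(Q)\preceq\phi(P)\preceq2\alpha\,\phi(Q).
\]
\end{lemma}

\begin{proof}
Put $w(s)=s^{-1}+r$ if $\phi=f_r$, and $w(s)=r^{-2}s^{-1}+s$ if $\phi=h_r$. Then $1/w\le\phi\le2/w$. Inversion reverses the order of positive definite matrices, so $P^{-1}\succeq\alpha^{-1}Q^{-1}$. Also $P\succeq\alpha^{-1}Q$ and $I\succeq\alpha^{-1}I$. Adding gives $w(P)\succeq\alpha^{-1}w(Q)$. Inverting again,
\[
\phi(P)\preceq2w(P)^{-1}\preceq2\alpha\,w(Q)^{-1}\preceq2\alpha\,\phi(Q).
\]
Exchange $P$ and $Q$ for the other bound.
\end{proof}

\begin{lemma}[Size of the noise]\label{lem:noise}
Let Assumptions~\ref{ass:spectra} and~\ref{ass:sketch} hold, and let $M\lesssim N$. There are constants $N_1$ and $p_0\in(0,\frac12]$ such that, for $N\ge N_1$ and every event $\mathcal A$ with $\Prob(\mathcal A^c)\le p_0$,
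\[
\E[Z_{ij}^2\mid\mathcal A]\asymp1/N\qquad\text{for all }i,j\le M.
\]
\end{lemma}

\begin{proof}
The vectors $\xi=\Sigma^{-1/2}\widetilde x$ and $\eta=\Sigma^{-1/2}\widetilde y$ are jointly Gaussian. Each has identity covariance, and $\E\xi\eta^\top=K:=\operatorname{diag}(\kappa_i)$. Write the sample averages of $\xi\xi^\top$, $\eta\eta^\top$ and $\xi\eta^\top$ as $I+G_x$, $I+G_y$ and $K+G_{xy}$. Since $\Sigma^{1/2}A^\star\Sigma^{1/2}=K$,
\[
Z=K+G_{xy}-(I+G_x)K(I+G_y)=F-G_xKG_y,\qquad F:=G_{xy}-G_xK-KG_y .
\]
Every entry of $F$, $G_x$ and $G_y$ is an average of $N$ independent copies of a centered variable $Y$ with $\E Y^4\lesssim1$. Such an average has fourth moment at most $3\E Y^4/N^2$, so its $L^4$ norm is $\mathcal O(N^{-1/2})$.

For $F_{ij}$ the variable is $U-\E U$, where $U=\xi_i\eta_j-\kappa_j\xi_i\xi_j-\kappa_i\eta_i\eta_j$. The vectors $\omega=(\xi+\eta)/2$ and $\zeta=(\xi-\eta)/2$ are uncorrelated, hence independent, and $\zeta\sim\mathcal N(0,(I-K)/2)$. Substituting $\xi=\omega+\zeta$ and $\eta=\omega-\zeta$ gives
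\[
\E[U\mid\zeta]=\text{const}-(1+\kappa_i+\kappa_j)\,\zeta_i\zeta_j .
\]
Whether or not $i=j$, it follows from \eqref{eq:kappa} that
\[
\operatorname{Var}U\ge\operatorname{Var}(\zeta_i\zeta_j)\ge\tfrac14(1-\kappa_i)(1-\kappa_j)\gtrsim1 .
\]
Thus $\|F_{ij}\|_{L^2}\asymp N^{-1/2}$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
\|Z_{ij}\mathbf 1_{\mathcal A}-F_{ij}\|_{L^2}
&\le\|F_{ij}\|_{L^4}\,\Prob(\mathcal A^c)^{1/4}
+\sum_{k\le M}\kappa_k\|(G_x)_{ik}\|_{L^4}\|(G_y)_{kj}\|_{L^4}\\
&\lesssim N^{-1/2}\Bigl(p_0^{1/4}+N^{-1/2}\sum_{k\le M}k^{-\delta}\Bigr).
\end{align*}
Because $\delta>\frac12$, the last sum is $o(\sqrt N)$ uniformly in $M\lesssim N$. For small $p_0$ and large $N_1$, the left side is therefore at most $\frac12\|F_{ij}\|_{L^2}$. Hence $\E[Z_{ij}^2\mathbf 1_{\mathcal A}]\asymp1/N$. Divide by $\Prob(\mathcal A)\in[\frac12,1]$.
\end{proof}

\begin{lemma}[Product effective dimension]\label{lem:count}
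If $\mu_i\asymp i^{-b}$ with $b>1$, and $R\ge1$, then
\[
\sum_{i,j\le M}\min\{1,(R\mu_i\mu_j)^2\}\asymp D_\times(R,M).
\]
\end{lemma}

\begin{proof}
With $T=R^{1/b}$, the $(i,j)$ term has order $\min\{1,(T/(ij))^{2b}\}$. Summing over $j$, row $i$ has order $\min\{M,T/i\}$ if $i\le T$, and order $(T/i)^{2b}$ if $i>T$. Rows of the second kind total $\mathcal O(T)$. They occur only when $T<M$, and then the first row already has order $T$. So the double sum has the order of
\[
\sum_{i\le\min\{M,T\}}\min\{M,T/i\}.
\]
If $T\le M$, this equals $T\sum_{i\le T}1/i\asymp T\log(eR)$. If $M<T<M^2$, the rows $i\le T/M$ give order $T$, and the others give the nonnegative amount $T(\log(M^2/T)+\mathcal O(1))$. If $T\ge M^2$, each of the $M$ rows gives $M$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Other Readings of the Original Statement}\label{app:readings}

\subsection{An arbitrary constant in the sample-size condition}

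Suppose that $R\lesssim N/M$ holds with an arbitrary constant, and that $N$ is large. The only case outside Theorem~\ref{thm:main} is $N<16M$. Then $N\asymp M$ and $R\asymp1$, so the claimed rates are $1$ for the bias and $1/N$ for the variance. We prove them conditionally on $\cE'=\{\|\He-\Hp\|\le\varepsilon\}$, where $\varepsilon\le C_\mu^2$ is a small constant.

Let $\varrho=\tr\Sigma/\|\Sigma\|$. For Gaussian samples and $t\ge1$, \citet{kl} show that, with probability at least $1-e^{-t}$,
\[
\|\widehat\Sigma_x-\Sigma\|\lesssim\|\Sigma\|\Bigl(\sqrt{(\varrho+t)/N}+(\varrho+t)/N\Bigr).
\]
The same holds for $\widehat\Sigma_y$. Here $\varrho\lesssim1$. Taking $t$ to be a small multiple of $N$ gives $\Prob(\cE')\ge1-e^{-\Omega(M)}$ for large $N$.

On $\cE'$, all factors $I-\gamma_t\He$ and $I-\gamma_t\Hp$ are contractions. Hence $\|g(\He)\|\le2R$, and replacing one factor at a time gives $\|g(\He)-g(\Hp)\|\le4R^2\varepsilon$. Write $\|B\|_*^2=\E[\|B\|_{\Hp}^2\mid\cE']$, and note that $\|B\|_{\Hp}\lesssim\|B\|_F$. By \eqref{eq:filter} and Lemmas~\ref{lem:noise} and~\ref{lem:count},
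\[
\|\psi(\Hp)A^\star\|_*\asymp1,\qquad\|g(\Hp)\widehat E\|_*\asymp N^{-1/2}.
\]
The $(i,j)$ entries of $\widehat E$ and of $\widehat C-C_M$ have conditional second moment $\mathcal O(\mu_i\mu_j/N)$. Both matrices therefore have mean squared Frobenius norm $\mathcal O(1/N)$. Also $\|C_M\|_F\lesssim1$, and $\psi(s)=1-sg(s)$ gives
\[
\bigl(\psi(\He)-\psi(\Hp)\bigr)A^\star=\bigl(g(\Hp)-g(\He)\bigr)C_M-g(\He)(\widehat C-C_M-\widehat E).
\]
So replacing $\psi(\Hp)$ and $g(\Hp)$ by $\psi(\He)$ and $g(\He)$ changes the two norms by $\mathcal O(\varepsilon+N^{-1/2})$ and $\mathcal O(\varepsilon N^{-1/2})$, with constants independent of $\varepsilon$. Choosing $\varepsilon$ small and then $N$ large proves both rates. The approximation and cross terms are as before.

\subsection{The unconditional expectation}

The conditioning in Theorem~\ref{thm:main} can be dropped if $R\le c\sqrt\gamma N$ for a small constant $c$. Under the original hypothesis $R\lesssim N/M$, this holds whenever $\gamma M^2$ exceeds a large constant. In particular it holds for $\gamma\asymp1$ and large $M$.

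To prove this, let $J=\tr\widehat\Sigma_x+\tr\widehat\Sigma_y$, so that $\|\He\|\le J^2$ and $\|\widehat C\|_F\le J$. We have $|1-u|\le e^{\sqrt u}$ for $u\ge0$, and $\sum_t\sqrt{\gamma_t}\le4R/\sqrt\gamma\le4cN$. Hence $\|\psi(\He)\|\le e^{4cNJ}$ and $\|g(\He)\|\le2Re^{4cNJ}$. Since $\|A^\star\|_F\lesssim M^b$ and $R\lesssim M^{2b}$, for $N\ge1/c$ every sample satisfies
\[
\mathsf B+\mathsf V\lesssim M^{6b}(1+J)^4e^{8cNJ}\lesssim N^{6b}e^{9cNJ}.
\]
Choose $c$ so that $72c\tr\Sigma\le1/64$. By Cauchy--Schwarz and the chi-square moment generating function,
\[
\E e^{18cNJ}\le\E e^{36cN\tr\widehat\Sigma_x}=\prod_i(1-72c\mu_i)^{-N/2}\le e^{N/64}.
\]
Cauchy--Schwarz and \eqref{eq:prob} now give $\E[(\mathsf B+\mathsf V)\mathbf 1_{\cE^c}]\lesssim N^{6b}e^{-N/128}$. This is $\mathcal O(\min\{R^{-\theta},1/N\})$. So $\E\mathsf B$ and $\E\mathsf V$ have the same orders as their conditional versions, and the bound on the cross term follows as before.

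Some condition on $\gamma$ is necessary here. Fix $M\le N$, put $\gamma=1/L_{\mathrm{eff}}$ so that $R=1$, and let $L\to\infty$. Choose a ball $\mathcal U$ of samples on which $\|\widehat C\|_F\ge1$ and the spectrum of $\He$ lies in $[12,13]$. A small ball around a sample with $\widehat\Sigma_x=\widehat\Sigma_y=\widehat C=\sqrt{12.5}\,I$ will do. The sample is a nondegenerate Gaussian vector, so the dilate $\gamma^{-1/4}\mathcal U$ has probability at least $\exp(-\mathcal O(\sqrt{L_{\mathrm{eff}}}))$, with a constant that now depends on $M$ and $N$. On this dilate the spectrum of $\gamma\He$ lies in $[12,13]$. For $u$ in that interval,
\[
\prod_{\ell\ge0}|1-u2^{-\ell}|\ge11\cdot5\cdot2\cdot\tfrac12\cdot\tfrac3{16}\cdot\tfrac3{16}>1.9,
\]
where the last factor bounds the product over $\ell\ge5$. All factors with $\ell\ge3$ are below $1$, so omitting some of them only increases the product. For large $L$ we get $|\psi|\gtrsim1.9^{L_{\mathrm{eff}}}$ on the spectrum of $\He$. Then $A_L=g(\He)\widehat C$ has $\|A_L\|_F\gtrsim\gamma\,1.9^{L_{\mathrm{eff}}}$ on the dilate, and $\E R_M(A_L)\to\infty$. A statement that allows every stepsize in Assumption~\ref{ass:step} must therefore restrict the expectation to an event, as Theorem~\ref{thm:main} does.

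\end{document}
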